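# Rigidity and stability of fixed point sets of mappings that are demimetric in two norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M$ be a bounded, self-adjoint, positive definite operator on a real Hilbert space $H$. We ask when a mapping can be demimetric both in the usual sense and with respect to $M$-norm, and what is lost when it cannot. Both answers depend on one number $\omega$, which measures how far a matrix-weighted mean of two points of a nonempty closed convex set $C$ can lie from $C$. The set $C$ is the fixed point set of a self-mapping of $H$ that is demimetric in both norms if and only if $\omega=0$, and this holds if and only if $C$ is a Cartesian product along the spectral subspaces of $M$. No continuity is assumed, and we classify all $M$ compatible with a given $C$. For boundedly invertible $M$, we show that $\omega$ is the infimum of the worst-case errors of a preconditioned inertial viscosity algorithm run with ordinary demimetric mappings. Here the error is the lower limit of the distance from $C$ to the points where the mappings are evaluated. Finally, suppose that $C$ has finite diameter $D$, that $\omega>0$, and that the spectrum of $M$ consists of $k$ points with consecutive ratios at least $g\in(1,4]$. Then $C$ is within Hausdorff distance $200\sqrt k\,\omega\log(D/\omega)/(\log g)^2$ of such a product. This bound is optimal up to the constant factor.

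**Keywords:** demimetric mapping; $M$-norm; fixed point problem; monotone inclusion problem; preconditioning; stability

**Mathematics Subject Classification:** 47H05, 47H09, 47H10, 47J25, 52A07

## 1. Introduction

The common solution problem for a monotone inclusion and finitely many mappings $S_i$ on a real Hilbert space $H$ is to

$$\text{find }\zeta\in\Omega=(A+B)^{-1}(0)\cap C,\qquad C=\bigcap_{i=0}^{N-1}Fix(S_i).\tag{1.1}$$

The inclusion is usually treated by forward-backward splitting [2]. Lorenz and Pock [3] and Dixit et al. [4] studied inertial methods built on the preconditioned operator

$$J=(I+\lambda M^{-1}B)^{-1}(I-\lambda M^{-1}A),\tag{1.2}$$

whose natural norm is $\|\zeta\|_M=\langle\zeta,M\zeta\rangle^{1/2}$. For the fixed point part, Takahashi [5] introduced demimetric mappings, which include all quasi-nonexpansive mappings of a Hilbert space. Anjali et al. [1] joined the two lines of work. They defined demimetric mappings with respect to $M$-norm and proposed Algorithm 3.1 below for (1.1).

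The preconditioner is chosen to suit $A$ and $B$, while the $S_i$ normally come with the original norm. The standing assumptions of [1] call the $S_i$ demimetric without naming a norm, and the proof uses $M$-norm. The examples there, $-2I$ and $-3I$, are demimetric in every $M$-norm, but each has only one fixed point. This leads to our question: *which fixed point sets allow a mapping to be demimetric in both norms, and how well can the algorithm do for the other sets?*

Earlier work on several metrics is of two kinds. Censor and Elfving [6] and Combettes and Vũ [7] obtained convergence by matching the iteration to the metric of each operator. Gafni and Bertsekas [8] restricted the scaling in a projected gradient step, since an unmatched scaling can destroy descent. In statistics, Kruskal [9] proved that the ordinary and weighted projections onto a subspace agree exactly when the subspace is invariant under the weight; see [10] for ridge estimators. This is the closest published result that we know, and it is the subspace case of (iii)$\Leftrightarrow$(iv) in Theorem 3.1. These results leave open whether a better mapping than the projection could avoid the mismatch.

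Our contributions are as follows:

- We show that a self-mapping of $H$ that is demimetric in both norms has a fixed point set that splits along the spectrum of $M$. We also find all $M$ compatible with a given set (Theorems 3.1 and 3.2).
- For boundedly invertible $M$, we compute the best worst-case value of $\liminf_n d(\kappa_n,C)$ that ordinary demimetric mappings can approach in Algorithm 3.1 (Theorem 3.3). The metric projection can be arbitrarily far from optimal (Section 4).
- For bounded $C$, we prove a quantitative form of the splitting across each spectral gap of $M$. For finite spectrum, the resulting bound is sharp up to a constant in the number of eigenvalues, the gap $g\le4$ and the error (Theorem 3.4).

Several tools are borrowed. Matrix-weighted means were studied by Chamberlain and Leamer [11], and our use of them is related to the minimal points of Beauzamy and Maurey [12]. Lemma 3.2 uses the common descent direction of multicriteria optimization [13]. The polynomial $3s^2-2s^3$ is von Neumann's majority amplifier [14]. The commutativity in Theorem 3.2 parallels that of the centralizer of a Banach space [15] and the de Rham theorem for metric spaces [16].

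## 2. Preliminaries

Throughout, $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection and $d(\cdot,C)$ for the distance, both in the original norm. A *metric* is a bounded self-adjoint operator $M$ with $\langle M\zeta,\zeta\rangle>0$ for $\zeta\ne0$. It need not have a bounded inverse unless we say so. We put $\langle\zeta,\psi\rangle_M=\langle\zeta,M\psi\rangle$ and denote by $E_t$ the spectral projection of $M$ for $(t,\infty)$. Then

$$M=\int_0^{\|M\|}E_t\,dt,\tag{2.1}$$

and the Riemann sums converge in norm.

**Definition 2.1.** [1,5] A mapping $U:H\to H$ with $Fix(U)\neq\emptyset$ is *$\xi$-demimetric with respect to $M$-norm*, where $\xi<1$, if

$$\langle\zeta-u,\zeta-U\zeta\rangle_M\ge\tfrac{1-\xi}{2}\|\zeta-U\zeta\|_M^2\quad\text{for all }\zeta\in H,\ u\in Fix(U).$$

When no norm is named, we mean $M=I$. When no $\xi$ is named, any $\xi<1$ is allowed, and it may depend on the norm.

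**Lemma 2.1.** [5] *The fixed point set of a demimetric mapping is closed and convex.*

**Lemma 2.2.** [17] *A point $p\in C$ minimizes $\|\zeta-\cdot\|_M$ over $C$ if and only if $\langle\zeta-p,u-p\rangle_M\le0$ for all $u\in C$. In particular, $P_C$ is $(-1)$-demimetric. With $\sigma(y)=\sup_{u\in C}\langle y,u\rangle$, we have*

$$d(\zeta,C)=\sup_{\|y\|\le1}\big(\langle y,\zeta\rangle-\sigma(y)\big).\tag{2.2}$$

**Lemma 2.3.** [4] *Let $M$ be boundedly invertible, $B$ maximal monotone and $\lambda\in(0,1]$. Let $A:H\to H$ be $M$-cocoercive, that is, $\|A\zeta-A\psi\|^2_{M^{-1}}\le\langle\zeta-\psi,A\zeta-A\psi\rangle$. Then $J$ is nonexpansive with respect to $M$-norm and $Fix(J)=(A+B)^{-1}(0)$.*

**Lemma 2.4.** [18, Chapters XIII–XIV] *Let $K\ge1$ be an integer and $s\in[0,1]\setminus\{\frac12\}$. A walk starts at $0$, steps by $+1$ with probability $s$ and by $-1$ otherwise, and stops at $\pm K$. For $|j|<K$, let $G_j(s)$ be its expected number of visits to $j$, and put $G_{\pm K}=0$. Then, for $|j|<K$,*

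$$G_j=\mathbf 1_{j=0}+sG_{j-1}+(1-s)G_{j+1},\qquad 0\le G_j\le\frac1{|2s-1|},$$

*and*

$$sG_{K-1}=1-(1-s)G_{1-K}=\pi(s):=\frac{s^K}{s^K+(1-s)^K}.$$

**Lemma 2.5.** (Kaplansky density theorem [19]) *If $0\le T\le I$ lies in the strong closure of a unital $*$-algebra of operators, then $T$ is a strong limit of elements $T'$ of that algebra with $0\le T'\le I$.*

## 3. Main results

We first recall the algorithm of [1]. Whenever it is used, $M$ is boundedly invertible, $C=\bigcap_iFix(S_i)$, and we assume the following:

(a) $A,B,\lambda$ are as in Lemma 2.3, $\Omega\ne\emptyset$, and $h$ is a contraction with respect to $M$-norm with constant $\nu<1$.

(b) $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\gamma_n\to0$, $\epsilon_n\ge0$ and $\sum_n\epsilon_n\|\zeta_n-\zeta_{n-1}\|<\infty$. For some $a>0$, we have $a\le\delta_n\le1-\gamma_n$ and $a\le q_n\le1$.

**Algorithm 3.1.** [1] Given $\zeta_0,\zeta_1\in H$, put $U=\frac1N\sum_iS_i$ and compute

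$$\begin{cases}\varphi_n=\zeta_n+\epsilon_n(\zeta_n-\zeta_{n-1}),\\ \upsilon_n=(1-\alpha_n)\varphi_n+\alpha_nJ\varphi_n,\\ \kappa_n=J((1-\beta_n)\upsilon_n+\beta_nJ\upsilon_n),\\ \zeta_{n+1}=\gamma_nh(\zeta_n)+(1-\gamma_n-\delta_n)J\kappa_n+\delta_n\big((1-q_n)\kappa_n+q_nU\kappa_n\big).\end{cases}\tag{3.1}$$

**Definition 3.1.** Let $M$ be any metric. For $t>0$ and $u,v\in H$, put

$$T_t=M(M+tI)^{-1},\qquad m_t(u,v)=T_tu+(I-T_t)v.$$

Thus $z=m_t(u,v)$ is the unique solution of

$$M(z-u)+t(z-v)=0.\tag{3.2}$$

Let $C^M=\{m_t(u,v):u,v\in C,\ t>0\}$, which contains $C$. The *defect* of $C$ is

$$\omega_M(C)=\sup_{z\in C^M}d(z,C)\in[0,\infty].$$

We say that $C$ *splits along $M$* if $C=E_tC+(I-E_t)C$ for every $t>0$.

If $M$ has finite spectrum with eigenprojections $F_1,\dots,F_k$, then splitting at each eigenvalue in turn shows that this means $C=F_1C+\dots+F_kC$.

**Example 3.1.** Let $M=\operatorname{diag}(5,4,5)$, as in [1]. A set splits along $M$ when it is the product of a convex set in the variables $(\zeta_1,\zeta_3)$ and an interval in $\zeta_2$. The segment from $u=(1,1,0)$ to $v=0$ has positive defect, because $m_4(u,v)=(\frac59,\frac12,0)$.

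The first two lemmas show that $C^M$ is where the two norms conflict.

**Lemma 3.1.** *Let $U$ be demimetric with $Fix(U)=C$. If $u,v\in C$ and $z=m_t(u,v)\notin C$, then $\langle z-u,z-Uz\rangle_M<0$.*

*Proof.* By (3.2),

$$\langle z-u,z-Uz\rangle_M=-t\langle z-v,z-Uz\rangle\le-\tfrac{t(1-\xi)}2\|z-Uz\|^2<0.\qquad\square$$

**Lemma 3.2.** *Let $M$ be boundedly invertible and $\eta>\omega_M(C)$. There are $c>0$ and a $(-1)$-demimetric mapping $U$, with $Fix(U)=C$ and $I-U$ demiclosed at the origin, such that*

$$\langle\zeta-u,\zeta-U\zeta\rangle_M\ge\|\zeta-U\zeta\|_M^2\ge c\quad\text{whenever }d(\zeta,C)>\eta,\ u\in C.\tag{3.3}$$

*Proof.* Rescaling $M$ does not change $C^M$, so assume $\mu I\le M\le I$ with $\mu>0$. If $d(\zeta,C)\le\eta$, put $U\zeta=P_C\zeta$. Otherwise, consider

$$W=\{(1-s)M(\zeta-u)+s(\zeta-v):u,v\in C,\ s\in[0,1]\},$$

the convex hull of $M(\zeta-C)\cup(\zeta-C)$. By (3.2), each element of $W$ equals $((1-s)M+sI)(\zeta-z)$ for some $z\in C^M$. Its norm is therefore at least $c_0=\mu(\eta-\omega_M(C))$.

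Let $r$ be the element of least norm in $\overline W$, and put $U\zeta=\zeta-r$. Then

$$\langle w,r\rangle\ge\|r\|^2\ge\|r\|_M^2\ge\mu c_0^2\quad\text{for all }w\in W.$$

Taking $w=\zeta-v$ gives the demimetric inequality, and taking $w=M(\zeta-u)$ gives (3.3). Clearly $Fix(U)=C$.

Finally, if $\|\psi_n-U\psi_n\|\to0$, then eventually $U\psi_n=P_C\psi_n$. Hence $d(\psi_n,C)\to0$, and every weak limit of $\{\psi_n\}$ lies in $C$. $\square$

**Lemma 3.3.** *Let $\mathcal T(C)$ be the set of bounded linear operators $T$ such that $Tu+(I-T)v\in C$ for all $u,v\in C$. Then $\mathcal T(C)$ is convex, strongly closed and contains $0$ and $I$. If $T,T',T''\in\mathcal T(C)$, then $TT'+(I-T)T''\in\mathcal T(C)$. In particular, $TT'$ and $I-T$ belong to $\mathcal T(C)$.*

*Proof.* The first assertions hold because $C$ is closed and convex. For $u,v\in C$, the points $z'=v+T'(u-v)$ and $z''=v+T''(u-v)$ lie in $C$. Hence so does

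$$Tz'+(I-T)z''=v+\big(TT'+(I-T)T''\big)(u-v).\qquad\square$$

**Theorem 3.1.** *For any metric $M$, the following are equivalent:*

*(i) $C=Fix(U)$ for some $U:H\to H$ that is both demimetric and demimetric with respect to $M$-norm;*

*(ii) $\omega_M(C)=0$;*

*(iii) $C$ splits along $M$;*

*(iv) for every $\zeta\in H$, the point $P_C\zeta$ minimizes $\|\zeta-\cdot\|_M$ over $C$.*

*Proof.* (i)$\Rightarrow$(ii). By Lemma 3.1, the demimetric inequality in $M$-norm would fail at any point of $C^M\setminus C$.

(ii)$\Rightarrow$(iii). Fix $t>0$. Then $T_t\in\mathcal T(C)$ and $0\le T_t\le I$. By Lemma 3.3, $\mathcal T(C)$ is preserved by

$$f(s)=s\big(1-(1-s)^2\big)+(1-s)s^2=3s^2-2s^3.$$

This polynomial maps $[0,1]$ into itself, and $f(s)-s=s(1-s)(2s-1)$. Its iterates therefore converge pointwise to the function $f_\infty$ equal to $0$ on $[0,\frac12)$, to $\frac12$ at $\frac12$, and to $1$ on $(\frac12,1]$.

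Bounded pointwise convergence gives strong convergence in the functional calculus, so $f_\infty(T_t)\in\mathcal T(C)$. The powers of this operator converge strongly to $\mathbf 1_{(1/2,1]}(T_t)=E_t$. Thus $E_t\in\mathcal T(C)$, which is (iii).

(iii)$\Rightarrow$(iv). Let $p=P_C\zeta$ and $u\in C$. Since $p+E_t(u-p)\in C$, we have $\langle\zeta-p,E_t(u-p)\rangle\le0$. Integrating and using (2.1) gives $\langle\zeta-p,u-p\rangle_M\le0$.

(iv)$\Rightarrow$(i). By Lemma 2.2, $P_C$ is $(-1)$-demimetric in both norms. $\square$

**Remark 3.1.** In [1], a mapping may be defined only on a closed convex set $Q$. The implication (i)$\Rightarrow$(ii) persists if $C\subset\operatorname{int}Q$. Indeed, Lemma 3.1 shows that $m_t(u,v)\in Q$ forces $m_t(u,v)\in C$. So the set of $t$ with $m_t(u,v)\in C$ is open and closed in $(0,\infty)$, and it contains all large $t$. Some condition on $Q$ is needed, as $Q=C$, $U=I$ shows.

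Next we fix $C$ and vary $M$. Let $L=\{w:C+\mathbb Rw=C\}$, let $V$ be the closed span of $C-C$, and put $H_0=V\cap L^\perp$.

**Theorem 3.2.** *There is a commutative, strongly closed algebra $\mathcal Z$ of self-adjoint operators on $H_0$, depending only on $C$, such that a metric $M$ satisfies the conditions of Theorem 3.1 if and only if*

$$M=M_1\oplus M_0\oplus M_2\ \text{ on }\ L\oplus H_0\oplus V^\perp,\qquad M_0\in\mathcal Z.\tag{3.4}$$

*Proof.* Translate so that $0\in C$. Then $L$ is the largest subspace in $C$, and $C=L+C_0$ with $C_0=C\cap H_0$. The set $C_0$ contains no line and spans a dense subspace of $H_0$. Let $\mathcal E$ be the set of orthogonal projections of $H_0$ that belong to $\mathcal T(C_0)$.

Take $E,F\in\mathcal E$ and put $R=EF(I-E)$. Then $R^2=0$. Both $R$ and $-R=E(I-F)(I-E)$ lie in $\mathcal T(C_0)$ by Lemma 3.3. Let $u\in C_0$. If $v=jRu\in C_0$ for an integer $j$, then

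$$(j\pm1)Ru=v\pm R(u-v)\in C_0.$$

Starting from $j=0$, we obtain $\mathbb ZRu\subset C_0$, so $Ru=0$. Hence $R=0$, and $EF=EFE=FE$. Thus $\mathcal E$ is a Boolean algebra of commuting projections. Let $\mathcal Z$ be the strong closure of its linear span.

Suppose that $C$ splits along $M$. Each $E_t$ maps $C$ into $C$, so it leaves $V$ and $L$ invariant. Being self-adjoint, it is block diagonal, and its middle block lies in $\mathcal E$. Now (2.1) gives (3.4).

Conversely, assume (3.4). Then $T_t$ is block diagonal, and its middle block $T$ lies in $\mathcal Z$ with $0\le T\le I$. An operator between $0$ and $I$ in the span of $\mathcal E$ has finitely many spectral projections, all in $\mathcal E$, and is a convex combination of them. Lemmas 2.5 and 3.3 therefore give $T\in\mathcal T(C_0)$. Since $C=L+C_0$, we get $T_t\in\mathcal T(C)$, so $\omega_M(C)=0$. $\square$

**Corollary 3.1.** *Let $\dim H\ge2$, let $U:H\to H$ be demimetric, and let $\mathcal M$ be the set of metrics with respect to which $U$ is demimetric.*

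*(i) If $Fix(U)$ is not a product along any nontrivial orthogonal decomposition of $H$, then $\mathcal M$ consists of the positive multiples of $I$.*

*(ii) If the members of $\mathcal M$ have no common nontrivial closed invariant subspace, then $U=I$ or $U$ has exactly one fixed point.*

*Proof.* In (i), every $E_t$ is $0$ or $I$, so $M$ is scalar by (2.1).

In (ii), Theorem 3.2 shows that one of $L,H_0,V^\perp$ equals $H$. If $H_0=H$, the members of $\mathcal M$ commute. Their spectral subspaces are then common invariant subspaces, so all members are scalar. This contradicts the hypothesis, since $\dim H\ge2$. The cases $L=H$ and $V^\perp=H$ give the two alternatives. $\square$

We now show that the defect is the exact cost of using ordinary demimetric mappings in the algorithm.

**Theorem 3.3.** *Let $M$ be boundedly invertible. Then*

$$\inf_{\{S_i\}}\ \sup\ \liminf_{n\to\infty}d(\kappa_n,C)=\omega_M(C).\tag{3.5}$$

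*The infimum is over finite families of demimetric self-mappings of $H$ with common fixed point set $C$. The supremum is over all runs of Algorithm 3.1 satisfying (a) and (b).*

*If $C$ does not split along $M$, then every such family has a run, with $A=0$ and $B$ the normal cone of a segment, in which $\{\zeta_n\}$ does not converge to a point of $\Omega$.*

*Proof.* **Lower bound.** Fix a family and let $\xi$ be the largest of its constants. For $v\in C$,

$$\langle\zeta-v,\zeta-U\zeta\rangle\ge\frac{1-\xi}{2N}\sum_i\|\zeta-S_i\zeta\|^2\ge\frac{1-\xi}2\|\zeta-U\zeta\|^2.$$

Hence $Fix(U)=C$ and $U$ is demimetric. Take any $z=m_t(u,v)\in C^M\setminus C$ and put $r=z-Uz$. Choose $A=0$, $h\equiv z$, $\epsilon_n=0$ and $\zeta_0=\zeta_1=z$, and let $B$ be the normal cone of $[z,u]$. Then $u\in\Omega$, and $J$ is the projection onto $[z,u]$ in $M$-norm. Lemma 3.1 gives

$$\langle z-u,r\rangle_M\le0.\tag{3.6}$$

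By Lemma 2.2, $J$ maps the whole ray $\{z-sr:s\ge0\}$ to $z$. If $\zeta_n$ lies on this ray, then (3.1) gives

$$\kappa_n=z,\qquad\zeta_{n+1}=z-\delta_nq_nr.$$

By induction, $\kappa_n=z$ for all $n$. Taking the supremum over $z$ proves the lower bound in (3.5). Moreover, $\zeta_n\to p\in\Omega$ would imply $z=J\zeta_n\to p\in C$, which is false. With Theorem 3.1, this proves the last assertion.

**Upper bound.** Let $\eta>\omega_M(C)$, and take $N=1$ with the mapping $U$ of Lemma 3.2. Suppose that some run has $d(\kappa_n,C)>\eta$ for all large $n$. Fix $p\in\Omega$ and put

$$s_n=\|\zeta_n-p\|_M,\qquad e_n=\epsilon_n\|\zeta_n-\zeta_{n-1}\|_M.$$

Lemma 2.3 gives $\|J\kappa_n-p\|_M\le\|\kappa_n-p\|_M\le s_n+e_n$. For large $n$, (3.3) gives

$$\begin{aligned}\|(1-q_n)\kappa_n+q_nU\kappa_n-p\|_M^2&\le\|\kappa_n-p\|_M^2-q_n(2-q_n)\|\kappa_n-U\kappa_n\|_M^2\\&\le(s_n+e_n)^2-ac.\end{aligned}$$

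Consequently,

$$s_{n+1}\le\gamma_n\big(\nu s_n+\|h(p)-p\|_M\big)+(1-\gamma_n)(s_n+e_n)\le\max\Big\{s_n,\frac{\|h(p)-p\|_M}{1-\nu}\Big\}+e_n.$$

Since $\sum e_n<\infty$, the sequence $\{s_n\}$ is bounded. Convexity of the squared norm now yields

$$s_{n+1}^2\le\gamma_n\|h(\zeta_n)-p\|_M^2+(s_n+e_n)^2-a^2c=s_n^2-a^2c+o(1).$$

This is impossible. Hence $\liminf_n d(\kappa_n,C)\le\eta$ in every run. $\square$

The proof shows that (3.5) is unchanged if we also require demiclosedness and $\sum\gamma_n=\infty$, as in [1]. So the hypothesis on the $S_i$ in [1, Theorem 3.1] cannot be read in the original norm.

Our last theorem shows that a small error in (3.5) forces a bounded set to be close to a product.

**Theorem 3.4.** *Let $C$ have diameter $D<\infty$ and defect $\omega=\omega_M(C)>0$. For $g>1$, put*

$$\tau=\frac{\sqrt g-1}{\sqrt g+1},\qquad\Delta=\frac\omega\tau\Big(2+\frac{4\log(D/\omega)}{\log g}\Big).$$

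*(i) If the spectrum of $M$ misses $(b,gb)$ for some $b>0$, then every point of $E_bC+(I-E_b)C$ is within distance $\Delta$ of $C$.*

*(ii) Suppose that the spectrum consists of $\mu_1<\dots<\mu_k$, where $\mu_{j+1}\ge g\mu_j$, with eigenprojections $F_j$. Let $\rho$ be the Hausdorff distance between $C$ and $F_1C+\dots+F_kC$. Then $\omega\le\rho\le4\sqrt k\,\Delta$. In particular, for $g\le4$,*

$$\rho\le200\,\frac{\sqrt k\;\omega\log(D/\omega)}{(\log g)^2}.\tag{3.7}$$

*(iii) For every $k\ge2$ and $g\in(1,4]$, there are examples in $\mathbb R^k$ as in (ii), with $D/\omega$ arbitrarily large, for which the reverse of (3.7) holds with $1/7$ in place of $200$.*

*Proof.* For $z=m_t(u,v)$, we have $\|z-u\|^2+\|z-v\|^2\le\|u-v\|^2$, because $0\le T_t\le I$. Hence $\omega\le D/\sqrt2$.

(i) Put $T=T_{b\sqrt g}$ and $E=E_b$, and fix an integer $K\ge1$. A spectral value $\mu$ of $M$ corresponds to the spectral value $s$ of $T$ with $s/(1-s)=\mu/(b\sqrt g)$. This ratio is at most $g^{-1/2}$ if $\mu\le b$, and at least $g^{1/2}$ otherwise. Thus $|2s-1|\ge\tau$ on the spectrum of $T$, and

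$$\|\pi(T)-E\|\le g^{-K/2}.\tag{3.8}$$

The support function $\sigma$ of $C$ is finite and subadditive. By the definition of $\omega$,

$$\sigma(Ty)+\sigma((I-T)y)\le\sigma(y)+\omega\|y\|\quad\text{for all }y\in H.\tag{3.9}$$

Fix $y$ and put $y_j=G_j(T)y$. By Lemma 2.4, $\|y_j\|\le\|y\|/\tau$ and

$$y_j=\mathbf 1_{j=0}\,y+Ty_{j-1}+(I-T)y_{j+1}\qquad(|j|<K).$$

Apply $\sigma$ and sum over $|j|<K$. Since $y_{\pm K}=0$, we obtain

$$\sum_j\sigma(y_j)\le\sigma(y)+\sum_j\big[\sigma(Ty_j)+\sigma((I-T)y_j)\big]-\sigma(Ty_{K-1})-\sigma((I-T)y_{1-K}).$$

Estimate each bracket by (3.9) and cancel $\sum_j\sigma(y_j)$. The last identity of Lemma 2.4 then gives

$$\sigma(\pi(T)y)+\sigma((I-\pi(T))y)\le\sigma(y)+\frac{(2K-1)\omega}{\tau}\|y\|.$$

By (2.2) and (3.8), for all $u,v\in C$,

$$d(Eu+(I-E)v,C)\le\frac{(2K-1)\omega}\tau+Dg^{-K/2}.$$

Choose $K=\lceil2\log(D/\omega)/\log g\rceil$. Then the last term is at most $\omega$, and the sum is at most $\Delta$.

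(ii) We have $m_t(u,v)=\sum_jF_j(s_ju+(1-s_j)v)$ with $s_j=\mu_j/(\mu_j+t)$. So $C\subset C^M\subset\sum_jF_jC$, and $\omega\le\rho$.

By (i), for each $E=E_{\mu_j}$ with $j<k$,

$$\sigma(Ey)+\sigma((I-E)y)\le\sigma(y)+\Delta\|y\|.$$

Split $y$ into its $k$ components by repeatedly halving the list of eigenspaces. This takes $\lceil\log_2k\rceil$ rounds. In round $l=0,1,\dots$, we split at most $2^l$ mutually orthogonal components of $y$, whose norms sum to at most $2^{l/2}\|y\|$. Hence

$$\sum_j\sigma(F_jy)\le\sigma(y)+\Delta\|y\|\sum_{l<\lceil\log_2k\rceil}2^{l/2}\le\sigma(y)+4\sqrt k\,\Delta\|y\|.$$

The left side is the support function of $\sum_jF_jC$, so (2.2) gives $\rho\le4\sqrt k\,\Delta$.

Let $g\le4$. By concavity, $\tau=\tanh(\frac14\log g)\ge\log g/(3\log4)$. Also $2\le8\log(D/\omega)/\log g$, since $D/\omega\ge\sqrt2$. As $4\cdot12\cdot3\log4<200$, we obtain (3.7).

(iii) Let $m=\lfloor k/2\rfloor$, $\ell>0$ and

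$$\Gamma=\{(x,y):1\le x\le e^\ell,\ 0\le y\le\log x\}.$$

Take $C=\Gamma^m$, and let $M$ act as $\operatorname{diag}(16^i,16^ig)$ on the $i$-th plane, $0\le i<m$. If $k$ is odd, add a coordinate with eigenvalue $16^m$ on which $C$ is $\{0\}$. Consecutive eigenvalues have ratio at least $g$.

Put $\phi(\theta)=\log(1+e^\theta)$, and fix $t>0$. On the $i$-th plane, $T_t=\operatorname{diag}(s,s')$, where

$$s=\phi'(\theta_i),\qquad s'=\phi'(\theta_i'),\qquad\theta_i=\log(16^i/t),\qquad\theta_i'=\theta_i+\log g.$$

The mean of $u,v\in\Gamma$ is $(x,y)=(su_1+(1-s)v_1,\ s'u_2+(1-s')v_2)$. Concavity of the logarithm gives

$$\log x\ge s'\log\frac{su_1}{s'}+(1-s')\log\frac{(1-s)v_1}{1-s'}.$$

Therefore, by Taylor's theorem,

$$\begin{aligned}y-\log x&\le s'\log\frac{s'}s+(1-s')\log\frac{1-s'}{1-s}\\&=\phi(\theta_i)-\phi(\theta_i')-\phi'(\theta_i')(\theta_i-\theta_i')=\tfrac12\phi''(\theta_i^*)(\log g)^2\end{aligned}$$

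for some $\theta_i^*\in[\theta_i,\theta_i']$. Since $(x,\min\{y,\log x\})\in\Gamma$, the last expression bounds the distance from $(x,y)$ to $\Gamma$.

The points $\theta_i^*$ are at least $\log4$ apart, and $0<\phi''(\theta)\le e^{-|\theta|}$. Thus $\sum_i\phi''(\theta_i^*)^2\le2\sum_{j\ge0}16^{-j}<4$, which gives

$$\omega\le w:=(\log g)^2.$$

On the other hand, $(1,\ell)$ lies in the product of the coordinate projections of $\Gamma$. Its distance from $\Gamma$ is at least $\ell/2$, since a point of $\Gamma$ with $y>\ell/2$ has $x-1\ge\log x>\ell/2$. Hence

$$\rho\ge\frac{\sqrt m\,\ell}2\ge\frac{\sqrt k\,\ell}{2\sqrt3},$$

and $\omega>0$ by Theorem 3.1.

Finally, $e^\ell-1\le D\le\sqrt k\,e^\ell$, so $D/\omega\to\infty$ as $\ell\to\infty$. The function $x\log(D/x)$ increases on $(0,D/e)$. For large $\ell$, it follows that $\omega\log(D/\omega)\le w\log(D/w)\le2w\ell$, and so

$$\frac{\sqrt k\,\omega\log(D/\omega)}{(\log g)^2}\le2\sqrt k\,\ell\le4\sqrt3\,\rho\le7\rho.\qquad\square$$

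## 4. Numerical example

We compare the metric projection with the optimal value in Theorem 3.3. All numbers come from closed formulas. Let $C$ be the unit ball of $\mathbb R^3$ and $M=\operatorname{diag}(g,1,g)$ with $g>1$. Up to a scalar, $g=5/4$ gives the preconditioner used in [1].

**Case 1. The optimal value.** The eigenvalues of $T=T_t$ are $s=1/(1+t)$ and $s'=g/(g+t)$. Put $c=(s+s')/2$. For a unit vector $y$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$\begin{aligned}\big(\|Ty\|+\|(I-T)y\|\big)^2&\le\frac{\|Ty\|^2}c+\frac{\|(I-T)y\|^2}{1-c}\\&=1+\frac{(g-1)^2t}{(2g+(1+g)t)(1+g+2t)}\le1+\tau^2,\end{aligned}$$

with $\tau$ as in Theorem 3.4. Equality holds for $t=\sqrt g$ and $y=(1,1,0)/\sqrt2$. By (2.2),

$$\omega_M(C)=\sqrt{1+\tau^2}-1<\sqrt2-1.$$

**Case 2. The metric projection.** Take $U=P_C$ and

$$y=\frac{(1,\sqrt g,0)}{\sqrt{1+g}},\qquad z=\frac{1+g}{2\sqrt g}\,y,\qquad u=\frac{My}{\|My\|}.$$

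Then $\langle z-u,y\rangle_M=0$, so (3.6) holds. The run constructed in Theorem 3.3 has $\kappa_n=z$ for all $n$, at distance $\frac{1+g}{2\sqrt g}-1$ from $C$.

**Table 1.** Values of $\liminf_n d(\kappa_n,C)$ for the unit ball.

| $g$ | Optimal worst-case value | Value in a run with $P_C$ |
|---|---|---|
| $5/4$ | 0.00155 | 0.00623 |
| $4$ | 0.05409 | 0.25 |
| $100$ | 0.29206 | 4.05 |
| $10^4$ | 0.40028 | 49.005 |

No ordinary demimetric mapping removes the error. The optimal value stays bounded as $g\to\infty$, whereas the worst-case error of the projection is unbounded.

## 5. Conclusions

A self-mapping of $H$ can be demimetric in both the original norm and $M$-norm only if its fixed point set splits along $M$. For boundedly invertible $M$, the defect $\omega_M(C)$ is the exact cost, in the sense of (3.5), of using ordinary demimetric mappings in Algorithm 3.1. For bounded sets and finite spectrum, it also controls the distance to a product, and the bound (3.7) is optimal up to its constant. We have not determined the value of (3.5) when the lower limit is replaced by the upper limit.
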